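\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Minimax Rates for the Volatility Function from Repeated Noisy High-Frequency Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $m$ independent copies of $\int_0^t\sigma\,dW$, or of $\sigma(t)W_t$, at the times $i/n$ under additive noise. The function $\sigma^2$ is deterministic, bounded away from zero and infinity, and lies in a H\"older ball of index $\alpha>0$. The noise has a finite fourth moment and an arbitrary bounded scale function. For one path and sufficient smoothness, Munk and Schmidt-Hieber found the same $\MISE$ rate $n^{-\alpha/(2\alpha+1)}$ in both models. We determine the minimax rate up to constants, for all $m\ge1$ in the first model and all $m\ge2$ in the second. The lower bounds use Gaussian noise. The two models turn out to differ. In the first, the effective sample size is $m\sqrt n$ until $m\asymp n^\alpha$, where the noise starts to cost a derivative. In the second, the rate equals $1/(mn^{1/4})$ over a range of $m$ and $\alpha$, whatever the smoothness. In particular, for $1/6\le\alpha<1/2$ one path of $\sigma(t)W_t$ admits no uniformly consistent estimator, even if observed completely and without noise, while two noisy paths give the minimax rate $n^{-1/4}$.
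\end{abstract}

\section{Introduction}

Let $W$ be an $m$-dimensional standard Brownian motion and $t_i=i/n$. We observe the $\mathbb R^m$-valued vectors
\begin{equation}\label{eq.T}
Y_i=\int_0^{t_i}\sigma(s)\,dW_s+\tau(t_i)\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
or
\begin{equation}\label{eq.S}
Y_i=\sigma(t_i)W_{t_i}+\tau(t_i)\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The $mn$ entries of the $\epsilon_i$ are i.i.d.\ and independent of $W$, with mean zero, variance one and finite fourth moment. The scalar functions $\sigma>0$ and $\tau\ge0$ are deterministic and unknown. Each coordinate is one path, say one trading day, and all paths share $\sigma$. The aim is to estimate $\sigma^2$ with small $\MISE(\hat\sigma^2)=\E\int_0^1(\hat\sigma^2-\sigma^2)^2$.

For $m=1$ these are the time-transformed and the space-transformed model of Munk and Schmidt-Hieber \cite{ms}. They extend the case of constant $\sigma$ and $\tau$ treated in \cite{cms,gj,stein}. If $\sigma^2$ has Sobolev smoothness $\alpha$, the series estimator of \cite{ms} has $\MISE$ of order $n^{-\alpha/(2\alpha+1)}$. This needs $\alpha>3/4$ in \eqref{eq.T}, $\alpha>3/2$ in \eqref{eq.S}, and smoothness above $5/4$ for $\tau^2$. Matching lower bounds over H\"older balls are proved in \cite{mslb} for Gaussian noise, with $\alpha>1/2$ and $\alpha\ge1$, respectively. The conclusion drawn in \cite{ms} is that, in either model, $n$ noisy observations are worth $\sqrt n$ observations in ordinary regression. For \eqref{eq.T}, Rei\ss\ \cite{reiss} explained this by an asymptotic equivalence, and \cite{hms} gives adaptive estimators that allow for random volatility. Single paths of other amplitude-modulated processes are studied in \cite{as,kz}, for smooth amplitudes.

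A motivation given in \cite{ms} for deterministic $\sigma$ is the daily pattern of volatility, and such a pattern is seen on many days. We ask how far the rate can be improved by repetition. The natural guess is that $\sqrt n$ is replaced by $m\sqrt n$ in both models.

The closest results on repeated noisy paths come from functional data analysis, where transitions between sparse and dense sampling are well known \cite{cy}. Berger and Holzmann \cite{bh} find the minimax sup-norm rate for a covariance kernel that may have a kink on the diagonal. Mohammadi, Santoro and Panaretos \cite{msp} estimate time-dependent diffusion coefficients under a random design, by smoothing the covariance. The squared error bounds in these two papers do not fall below $1/m$, however large $n$ is. Minimax rates for a state-dependent coefficient from repeated noiseless paths are studied in \cite{ella}. We know of no matching bounds for \eqref{eq.T} with growing $m$, and of no result for \eqref{eq.S} that exploits a second path.

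\medskip\noindent
{\em Results:} Let $\sigma^2$ range over a H\"older ball of index $\alpha>0$ with fixed positive upper and lower bounds (Definition~\ref{def.class}), and let $\tau$ be any function bounded by a fixed constant. Put $\gamma=2\alpha/(2\alpha+1)$ and
\begin{align}
\psi_1&=(m\sqrt n)^{-\gamma}+(mn^{3/2})^{-\frac{2\alpha}{2\alpha+3}}+n^{-2\alpha},\label{eq.psi1}\\
\psi_2&=\min\Big\{(m\sqrt n)^{-\gamma},\frac1{mn^{1/4}}\Big\}+(mn)^{-\gamma}+(mn^{3/2})^{-\frac{2\alpha+1}{2\alpha+3}}+n^{-2\alpha}.\label{eq.psi2}
\end{align}
For $n$ large, the minimax $\MISE$ has exact order $\psi_1$ in model \eqref{eq.T} for all $m\ge1$, and exact order $\psi_2$ in model \eqref{eq.S} for all $m\ge2$. The constants do not depend on $m$ or $n$. The upper bounds (Theorems~\ref{thm.T} and~\ref{thm.S}) are uniform over noise laws with bounded fourth moment. The lower bounds (Theorem~\ref{thm.low}) hold for Gaussian noise with known constant $\tau>0$.

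The second path has a special role in \eqref{eq.S}. If $m=1$ and $\alpha<1/2$, the minimax risk stays bounded away from zero even when the whole noiseless path is observed (Theorem~\ref{thm.one}). For every fixed $m\ge2$ the minimax rate is
\begin{equation}\label{eq.fixed}
\begin{cases}
n^{-\alpha/(2\alpha+1)},&\alpha\ge1/2,\\
n^{-1/4},&1/6\le\alpha\le1/2,\\
n^{-2\alpha/(2\alpha+1)},&0<\alpha\le1/6.
\end{cases}
\end{equation}
So the rate of \cite{ms} is beaten by a power of $n$ for each $\alpha<1/2$. On $[1/6,1/2]$ the smoothness does not affect the rate, and below $1/6$ one obtains the rate of ordinary regression with $n$ observations.

In short, the guess $m\sqrt n$ is right in \eqref{eq.T} up to $m\asymp n^\alpha$ and then becomes too optimistic. In \eqref{eq.S} it is right up to $m\asymp n^{\alpha/2-1/4}$ and then becomes too pessimistic, until the grid itself limits the accuracy. We do not treat adaptation to $\alpha$ or sharp constants. For a single path of \eqref{eq.S} with $\alpha\ge1/2$ we prove only the lower bound $\psi_2$.

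Section~\ref{sec.disc} explains why the models differ, and Section~\ref{sec.pre} fixes notation. The estimators and their rates are given in Section~\ref{sec.est} and the lower bounds in Section~\ref{sec.minimax}. The upper bounds are proved in Appendix~\ref{app}.

\section{Discussion of Models \eqref{eq.T} and \eqref{eq.S}}\label{sec.disc}

Perturb a constant $\sigma$ by a function of amplitude $\delta$ that oscillates at frequency $K$. Lemma~\ref{lem.kl} below bounds the resulting Kullback--Leibler divergence, per path, by a multiple of $\delta^2I_1(K)$ in \eqref{eq.T} and of $\delta^2I_2(K)$ in \eqref{eq.S}, where
\begin{equation}\label{eq.I}
I_1(K)=\min\{\sqrt n,\;n^{3/2}/K^2\},\qquad I_2(K)=\min\{n,\;\sqrt n+K^2\}.
\end{equation}
Heuristically, the $K$-th Fourier coefficient of $\sigma^2$ is seen with variance $1/(mI(K))$. The two functions have the same order only for $K\lesssim n^{1/4}$. An optimal estimator from one path with $\alpha\ge1/2$ uses no higher frequencies, which is why the difference is not visible in \cite{ms}.

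\medskip
{\bf Model \eqref{eq.T}:} Above the frequency $\sqrt n$ the variance grows like $K^2$, as it does when one estimates a derivative. This gives the second term of $\psi_1$.

\medskip
{\bf Model \eqref{eq.S}:} Here an oscillation of $\sigma$ is passed on to the path itself. For $n^{1/4}\le K\le\sqrt n$ the variance is $1/(mK^2)$. These variances are summable, and the total up to frequency $\sqrt n$ is of order $1/(mn^{1/4})$. The obstacle to attaining this rate is that a rough $\sigma$ masks the increments of $W$. The classical skew-product decomposition of Brownian motion \cite{im} shows how a second path removes the obstacle.

\begin{lem}\label{lem.skew}
Let $m\ge2$, let $\sigma$ be any positive function and put $X_t=\sigma(t)W_t$. Then $\Theta_t=X_t/|X_t|$, $t>0$, is a continuous semimartingale on each interval $[t_0,1]$ with $t_0>0$. Almost surely, for all $t>0$,
\[
\sigma^2(t)=\frac{|X_t|^2}{m-1}\,\frac{d}{dt}\sum_{\nu=1}^m[\Theta^\nu]_t .
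\]
\end{lem}

\begin{proof}
We have $\Theta=W/|W|$, and $W$ does not return to the origin. By It\^o's formula the martingale part of $d\Theta$ is $|W|^{-1}(I-\Theta\Theta^\top)\,dW$. Hence the derivative in the claim equals $(m-1)/|W_t|^2$.
\end{proof}

Our estimator is a version of this identity for noisy, discrete data. It takes the local shape of $\sigma$ from the radial direction and the level of $\sigma$ from the $m-1$ tangential directions.

\medskip
{\bf Comparison of the models:} For $\alpha\le3/2$ the rates reduce to the following table, in which some ranges may be empty.
\[
\begin{array}{c|c||c|c}
\text{range of }m&\psi_1&\text{range of }m&\psi_2\\\hline
m\le n^\alpha&(m\sqrt n)^{-\gamma}&m\le n^{\alpha/2-1/4}&(m\sqrt n)^{-\gamma}\\
n^\alpha\le m\le n^{2\alpha+3/2}&(mn^{3/2})^{-\frac{2\alpha}{2\alpha+3}}&n^{\alpha/2-1/4}\le m\le n^{3\alpha/2-1/4}&(mn^{1/4})^{-1}\\
m\ge n^{2\alpha+3/2}&n^{-2\alpha}&n^{3\alpha/2-1/4}\le m\le n^{2\alpha}&(mn)^{-\gamma}\\
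&&m\ge n^{2\alpha}&n^{-2\alpha}
\end{array}
\]
The third term of $\psi_2$ comes from a small neighbourhood of $t=0$, where $W$ is close to zero. It can dominate only if $\alpha>3/2$.

\section{Smoothness Classes and Technical Preliminaries}\label{sec.pre}

Fix $\alpha,L,\tau_+>0$, $0<\sigma_-<\sigma_+$ and $\mu_4\ge3$. Let $p$ be the largest integer strictly smaller than $\alpha$.

\begin{defi}\label{def.class}
The class $\cC$ consists of the $p$ times differentiable functions $f:[0,1]\to[\sigma_-^2,\sigma_+^2]$ with
\[
|f^{(p)}(x)-f^{(p)}(y)|\le L|x-y|^{\alpha-p}\qquad\text{for all }x,y\in[0,1].
\]
The class $\mathcal P$ consists of all choices of $\sigma$, $\tau$ and the noise law such that $\sigma^2\in\cC$, $0\le\tau\le\tau_+$ and the fourth moment of the noise is at most $\mu_4$.
\end{defi}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,L,\sigma_\pm,\tau_+,\mu_4$. Throughout, $n\ge n_0$, where $n_0$ depends only on these quantities. If $\sigma^2\in\cC$, then the derivatives of $\sigma$ up to order $p$, and the H\"older constant of $\sigma^{(p)}$, are $O(1)$. We write $[x]_a^b=\min\{\max\{x,a\},b\}$, and $\|\cdot\|_F$ is the Frobenius norm.

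Let $z_1,z_2,\dots$ be independent with mean zero, variance one and fourth moments at most $\mu_4$. Expanding the products gives
\begin{equation}\label{eq.mom}
\E\Big(\sum_ia_iz_i\Big)^4\le\mu_4\Big(\sum_ia_i^2\Big)^2,\qquad
\Var\Big(\sum_{i,l}A_{il}z_iz_l\Big)\lesssim\|A\|_F^2 .
\end{equation}
All smoothing is done with local polynomial weights.

\begin{lem}\label{lem.w}
There is an integer $D_0\ge2$, depending only on $p$, with the following property. Let $D\ge D_0$, $d>0$, $x_i=x_0+id/D$ and $|t-x_0|\le3d$. Then there are weights $w_i$, $i\in\mathbb Z$, that vanish outside $\{1,\dots,D\}$ and satisfy
\[
|w_i|\lesssim D^{-1},\qquad|w_{i+1}-w_i|\lesssim D^{-2},\qquad\Big|\sum_iw_if(x_i)-f(t)\Big|\lesssim d^\alpha
\]
for $f=\sigma$ and $f=\sigma^2$, provided $\sigma^2\in\cC$ and $t,x_0,x_D\in[0,1]$. The weights do not depend on $f$. The same holds, with other weights, if $f(x_i)$ is replaced by the mean of $f$ over $[x_{i-1},x_i]$.
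\end{lem}

\begin{proof}
Rescale so that $x_0=0$ and $d=1$. For $1\le i\le D$ put $w_i=D^{-1}x_i(1-x_i)\pi(x_i)$, where $\pi$ is a polynomial of degree at most $p$. We require the weights to reproduce $f(t)$ for all polynomials $f$ of degree at most $p$. This is a linear system for the coefficients of $\pi$ with a bounded right-hand side. In both versions its matrix tends, as $D\to\infty$, to the positive definite matrix $(\int_0^1x(1-x)x^{a+b}dx)_{0\le a,b\le p}$. So $\pi$ has bounded coefficients for $D\ge D_0$, which gives the first two bounds. The third follows from Taylor's formula at $t$.
\end{proof}

By the {\em weights for $(t;i_0,D)$} we mean these weights with $x_0=i_0/n$ and $d=D/n$, attached to the indices $i_0+1,\dots,i_0+D$.

\section{Estimators and Rates of Convergence}\label{sec.est}

\subsection{Estimation in Model \eqref{eq.T}}

We use a localized flat-top realized kernel, in the sense of \cite{bhls}. Put
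\[
d=\max\big\{(m\sqrt n)^{-\frac1{2\alpha+1}},(mn^{3/2})^{-\frac1{2\alpha+3}}\big\},\qquad D=\max\{\lceil nd\rceil,D_0\}.
\]
For $t\in[0,1]$ let
\[
i_0=\min\{\lfloor nt\rfloor,n-2D\},\qquad k=\min\{\lfloor\sqrt n\rfloor,n-i_0-D\}.
\]
Let $\omega_1,\dots,\omega_k$ be proportional to $j(k+1-j)$ with sum one, and set $Y_i=0$ for $i\le0$. With the weights for $(t;i_0,D)$ in their version for means, define
\begin{equation}\label{eq.estT}
G_i=\sum_{j=1}^k\omega_j(Y_{i+j}-Y_{i-1-j}),\qquad
\hat\sigma^2(t)=\frac nm\sum_iw_i\langle Y_i-Y_{i-1},G_i\rangle .
\end{equation}

\begin{thm}\label{thm.T}
In model \eqref{eq.T}, for all $\alpha>0$, $m\ge1$ and $n\ge n_0$, the estimator \eqref{eq.estT} satisfies $\sup_{\mathcal P}\MISE(\hat\sigma^2)\lesssim\psi_1$.
\end{thm}

\subsection{Estimation in Model \eqref{eq.S}}

Let $m\ge2$. We split the sample into blocks of about $\sqrt n$ observations. Put
\[
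r=\lfloor\sqrt n\rfloor,\quad R=2r(p+2),\quad M=(p+1)R,\quad h=M/n,\quad J=\lfloor n/M\rfloor .
\]
Thus $h\asymp n^{-1/2}$. Block $j$, for $0\le j<J$, consists of the indices $jM<i\le(j+1)M$ and starts at time $s_j=jh$. For $j\ge1$ let $U_j$ be the mean of the $Y_i$ over block $j-1$, and put
\[
u_j=U_j/|U_j|,\qquad P_j=I-u_ju_j^\top .
\]
The vector $u_j$ is defined almost surely. It estimates the radial direction at time $s_j$ from past data.

We pre-average as in \cite{jac}, but with two weight sequences of disjoint supports, so that $\tau$ need not be estimated. Set
\[
g_i=\frac{(-1)^a}r\binom{p+1}a\qquad\text{if $i$ is even and }2ra<i\le2r(a+1),\quad a=0,\dots,p+1,
\]
and $g_i=0$ otherwise. Let $g_i'=g_{i+1}$. Both sequences are supported in $\{1,\dots,R\}$. They are averages of differences of order $p+1$, so they annihilate polynomials of degree at most $p$. Put
\[
\kappa=\frac1n\sum_{i,l}g_ig_l'\,(i\wedge l),\qquad c_{il}=\frac{g_ig_l'\,(i\wedge l)}{n\kappa}.
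\]
For $1\le j<J$ and $\lambda=1,\dots,p+1$ define the {\em tangential statistic}
\begin{equation}\label{eq.Q}
Q_{j,\lambda}=\frac1{(m-1)\lambda\kappa}\Big\langle P_j\sum_ig_iY_{jM+\lambda i},\;P_j\sum_lg_l'Y_{jM+\lambda l}\Big\rangle .
\end{equation}
It estimates the value at $f=\sigma$ of the known quadratic form
\[
q_{j,\lambda}(f)=\sum_{i,l}c_{il}\,f(s_j+\lambda i/n)\,f(s_j+\lambda l/n).
\]
The estimator of $\sigma^2$ depends on the size of $m$.

\medskip
{\bf (a) The case $m\le n^{\alpha/2-1/4}$.} We extrapolate to $\lambda=0$ and then smooth over blocks. Let
\[
D=\max\{\lceil h^{-1}(m\sqrt n)^{-1/(2\alpha+1)}\rceil,D_0\},\qquad j_*=\min\{\lfloor t/h\rfloor,J-1-D\}.
\]
Take the weights of Lemma~\ref{lem.w} with $x_0=s_{j_*}$ and $d=Dh$, and put
\begin{equation}\label{eq.esta}
\hat\sigma^2(t)=\sum_{i=1}^Dw_i\sum_{\lambda=1}^{p+1}(-1)^{\lambda+1}\binom{p+1}\lambda Q_{j_*+i,\lambda}.
\end{equation}

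{\bf (b) The case $m>n^{\alpha/2-1/4}$, away from the origin.} Let $j_0$ be a sufficiently large constant, fixed in the proof, and let $t\ge s_{j_0}$. Put $j=\min\{\lfloor t/h\rfloor,J-2\}$ and
\[
N=\Big[\big\lceil|U_j|\,n^{1/4}m^{-1/2}\big\rceil\Big]_1^{J-1-j},\qquad
D=\Big[\big\lceil n\,(n|U_j|^2)^{-1/(2\alpha+1)}\big\rceil\Big]_{D_0}^M .
\]
For $x\in[s_j,1]$ let
\[
\hat f(x)=\sum_iw_i\langle Y_i,u_j\rangle,
\]
with the weights for $(x;\min\{\lfloor nx\rfloor,n-D\},D)$. Near $s_j$ this estimates $\sigma$ up to an unknown factor. The tangential statistics supply the factor:
\begin{equation}\label{eq.estb}
\hat\sigma^2(t)=\left[\hat f(t)^2\,\frac{\sum_{j'=j+1}^{j+N}Q_{j',1}}{\sum_{j'=j+1}^{j+N}q_{j',1}(\hat f)}\right]_{\sigma_-^2}^{\sigma_+^2}.
\end{equation}
If the denominator vanishes, we take $\sigma_-^2$.

\medskip
{\bf (c) The case $m>n^{\alpha/2-1/4}$, near the origin.} For $t<s_{j_0}$ we correlate with a later block instead. Put
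\[
b_*=(mn^{3/2})^{-\frac1{2\alpha+3}},\qquad b=[b_*]_{2D_0/n}^h,\qquad x=\max\{t,b\},
\]
\[
d(x)=(mn^{3/2}x^2)^{-\frac1{2\alpha+1}},\qquad D=\big[\lceil nd(x)\rceil\big]_{D_0}^{\lfloor nb/2\rfloor}.
\]
Let $\tilde\sigma$ be the mean of $\sqrt{\hat\sigma^2(t_i)}$ over block $j_0$, computed from \eqref{eq.estb}. With the weights for $(t;\lfloor nx\rfloor-D,D)$, set
\begin{equation}\label{eq.estc}
S(t)=\frac1m\Big\langle\sum_i\frac{w_i}{t_i}Y_i,\;U_{j_0+1}\Big\rangle,\qquad
\hat\sigma^2(t)=\Big(\big[S(t)/\tilde\sigma\big]_{\sigma_-}^{\sigma_+}\Big)^2 .
\end{equation}

\begin{thm}\label{thm.S}
In model \eqref{eq.S}, for all $\alpha>0$, $m\ge2$ and $n\ge n_0$, the estimator \eqref{eq.esta}--\eqref{eq.estc} satisfies $\sup_{\mathcal P}\MISE(\hat\sigma^2)\lesssim\psi_2$.
\end{thm}

Theorems~\ref{thm.T} and~\ref{thm.S} are proved in Appendix~\ref{app}.

\begin{rem}
The windows in (b) adapt to $|U_j|$. This matters for $m=2$, where $\E|W_t|^{-2}=\infty$. With adapted windows, only negative moments of $|W_t|$ of order less than two enter the risk, and no logarithmic factor appears.
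\end{rem}

\section{Minimax}\label{sec.minimax}

\begin{thm}\label{thm.low}
Let the noise be Gaussian and $\tau\equiv\tau_+$. For all $\alpha>0$, $m\ge1$ and $n\ge n_0$,
\[
\inf_{\hat\sigma^2}\sup_{\sigma^2\in\cC}\MISE(\hat\sigma^2)\gtrsim
\begin{cases}\psi_1&\text{in model \eqref{eq.T}},\\ \psi_2&\text{in model \eqref{eq.S}}.\end{cases}
\]
\end{thm}

After dividing the data by a constant, we may assume $\sigma_-<1<\sigma_+$. Let $\Prob_\sigma$ be the law of one noisy path. For $\sigma\equiv1$ its covariance matrix is $\Sigma_0=C+\tau^2I$, where $C=(t_i\wedge t_l)_{i,l}$. Fix a smooth function $\varphi\ne0$, supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. For $\theta\in\{0,1\}^K$ put
\[
f_\theta(t)=\delta\sum_{k=1}^K\theta_k\,\varphi(Kt-k+1).
\]

\begin{lem}\label{lem.kl}
Let $0<\delta\le1/4$ and $0<b\le n^{-1/2}$, and let $I_1,I_2$ be as in \eqref{eq.I}.
\begin{itemize}
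\item[(i)] In model \eqref{eq.T} with $\sigma^2=1+f_\theta$, we have $\KL(\Prob_\sigma,\Prob_1)\lesssim\delta^2I_1(K)$.
\item[(ii)] In model \eqref{eq.S} with $\sigma=1+f_\theta$, we have $\KL(\Prob_\sigma,\Prob_1)\lesssim\delta^2I_2(K)$.
\item[(iii)] In model \eqref{eq.S} with $\sigma(t)=1+\delta\varphi(t/b)$, we have $\KL(\Prob_\sigma,\Prob_1)\lesssim\delta^2n^{3/2}b^3$, provided the right-hand side is at most a small constant.
\end{itemize}
\end{lem}

\begin{proof}
Write $\|A\|_*=\|\Sigma_0^{-1/2}A\Sigma_0^{-1/2}\|_F$, and let $\Sigma$ be the covariance matrix under $\Prob_\sigma$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we have, as in \cite[Lemma 2.1]{mslb},
\begin{equation}\label{eq.klg}
\KL(\Prob_\sigma,\Prob_1)\le\|\Sigma-\Sigma_0\|_*^2\qquad\text{if }\Sigma\ge\Sigma_0/2 .
\end{equation}
Because $\Sigma_0\ge\tau^2I$, a matrix $A$ with rows $a_i^\top$ satisfies
\begin{equation}\label{eq.rows}
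\|A\|_*^2\le\tau^{-2}\sum_ia_i^\top\Sigma_0^{-1}a_i\le\tau^{-4}\|A\|_F^2 .
\end{equation}
Let $\chi_i=(\mathbf 1\{l\ge i\})_{l=1}^n$, so that $C=n^{-1}\sum_i\chi_i\chi_i^\top$. For $z\in\mathbb R^n$ put $S_i=\chi_i^\top z$ and $S_{n+1}=0$. Then
\[
S_i^2=\sum_{l\ge i}(S_l^2-S_{l+1}^2)\le2\Big(\sum_lS_l^2\Big)^{1/2}|z|
\le\frac{\sqrt n}\tau\Big(\frac1n\sum_lS_l^2+\tau^2|z|^2\Big).
\]
The last bracket is $z^\top\Sigma_0z$. Hence
\begin{equation}\label{eq.chi}
\chi_i^\top\Sigma_0^{-1}\chi_i\le\sqrt n/\tau .
\end{equation}

(i) Let $F(t)=\int_0^tf_\theta$, so that $|F|\le\delta/K$. We have
\[
\Sigma-\Sigma_0=\big(F(t_i\wedge t_l)\big)_{i,l}=\sum_i\big(F(t_i)-F(t_{i-1})\big)\chi_i\chi_i^\top .
\]
Thus $-\delta C\le\Sigma-\Sigma_0\le\delta C$, and \eqref{eq.klg} applies. For symmetric matrices, $-B\le A\le B$ implies $\|A\|_F\le\|B\|_F$, as one sees in an eigenbasis of $A$. Using $C\le\Sigma_0$ and \eqref{eq.chi},
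\[
\|\Sigma-\Sigma_0\|_*^2\le\delta^2\|C\|_*^2\le\delta^2\Tr(\Sigma_0^{-1}C)\le\delta^2\sqrt n/\tau .
\]
We can also write $\Sigma-\Sigma_0=A+A^\top-\operatorname{diag}(F(t_i))$, where $A$ has rows $F(t_i)\chi_i^\top$. Then \eqref{eq.rows} and \eqref{eq.chi} give $\|\Sigma-\Sigma_0\|_*^2\lesssim n^{3/2}\delta^2/K^2$.

(ii) Revealing $W$ can only increase the divergence, so it is at most $n\delta^2/(2\tau^2)$.

For the other bound we reveal different variables. Let $H=\lceil\sqrt n\rceil$, and let $\Pi$ denote linear interpolation at the points $x_j=j/H$, $0\le j\le H$. The process $\beta=W-\Pi W$ is independent of $(W_{x_j})_j$, and $\E\beta_t^2\le1/H$. We reveal $\beta$ and the values $\xi_j=\sigma(x_j)W_{x_j}$.

The law of $\beta$ does not depend on $\sigma$. The sequence $\xi$ is a Markov chain with transition laws
\[
\mathcal N\big(\xi_{j-1}\sigma(x_j)/\sigma(x_{j-1}),\ \sigma^2(x_j)/H\big).
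\]
Since $|\sigma'|\lesssim\delta K$, its divergence from the chain with $\sigma\equiv1$ is
\begin{align*}
&\frac12\sum_{j=1}^H\Big\{\sigma^2(x_j)-1-\log\sigma^2(x_j)+H\big(\sigma(x_j)-\sigma(x_{j-1})\big)^2x_{j-1}\Big\}\\
&\qquad\lesssim\delta^2(H+K^2).
\end{align*}

Given $(\xi,\beta)$, the observations are independent Gaussians with variance $\tau^2$. Under $\sigma$ their means are the values of $\sigma W$ at the $t_i$. Under $\sigma\equiv1$, for the same $(\xi,\beta)$, their means are the values of $\Pi(\sigma W)+\beta$. The difference of these functions is
\[
f_\theta\beta+\big(\sigma\,\Pi W-\Pi(\sigma W)\big).
\]
At $t\in[x_{j-1},x_j]$ the bracket is a convex combination of the two variables $(\sigma(t)-\sigma(x_{j'}))W_{x_{j'}}$, $j'\in\{j-1,j\}$. So the difference has second moment $O(\delta^2/H+\delta^2K^2/H^2)$. Summing over the $n$ observations and using the chain rule gives $\KL(\Prob_\sigma,\Prob_1)\lesssim\delta^2(\sqrt n+K^2)$.

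(iii) Let $\Phi=\operatorname{diag}(\delta\varphi(t_i/b))$, which has at most $nb$ nonzero entries. Then $\Sigma-\Sigma_0=\Phi C+C\Phi+\Phi C\Phi$. The $i$-th column of $C$ is $C_i=n^{-1}\sum_{l\le i}\chi_l$, so \eqref{eq.chi} gives $C_i^\top\Sigma_0^{-1}C_i\le t_i^2\sqrt n/\tau$. By \eqref{eq.rows},
\[
\|\Phi C\|_*^2\lesssim\delta^2\,nb\cdot b^2\sqrt n,\qquad
\|\Phi C\Phi\|_*^2\lesssim\delta^4(nb)^2b^2\le\delta^2n^{3/2}b^3 .
\]
If these bounds are small, then $\|\Sigma-\Sigma_0\|_*\le1/2$, and \eqref{eq.klg} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.low}]
For a small constant $c>0$ and $\delta\le cK^{-\alpha}$, both $1+f_\theta$ and $(1+f_\theta)^2$ lie in $\cC$. Let $K\ge8$. By the Varshamov--Gilbert bound there are $\theta^0=0$ and at least $2^{K/8}$ further vectors whose pairwise Hamming distances are at least $K/8$. In either model the corresponding functions $\sigma^2$ have squared $L^2$-distances $\gtrsim\delta^2$.

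By Fano's lemma in the form \cite[Theorem 2.5]{tsy}, the minimax risk is $\gtrsim\delta^2$ as soon as all divergences from $\theta^0$ are at most $cK$. The divergence for $m$ paths is $m$ times that for one. So Lemma~\ref{lem.kl} bounds the minimax risk from below by a multiple of
\[
\min\Big\{K^{-2\alpha},\ \frac K{mI(K)}\Big\},
\]
with $I=I_1$ in model \eqref{eq.T} and $I=I_2$ in model \eqref{eq.S}. Take $K=8\lceil y\rceil$. The choices
\[
y=(m\sqrt n)^{\frac1{2\alpha+1}}\quad\text{and}\quad y=(mn^{3/2})^{\frac1{2\alpha+3}}
\]
give the first two terms of $\psi_1$. The choices
\[
y=\min\big\{(m\sqrt n)^{\frac1{2\alpha+1}},n^{1/4}\big\}\quad\text{and}\quad y=(mn)^{\frac1{2\alpha+1}}
\]
give the first two terms of $\psi_2$.

For $K=n$, both $f_\theta$ and its primitive vanish at every $t_i$. The law of the data then does not depend on $\theta$ in either model, and $\delta=cn^{-\alpha}$ gives the term $n^{-2\alpha}$.

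The remaining term of $\psi_2$ is $b_*^{2\alpha+1}$, with $b_*=(mn^{3/2})^{-1/(2\alpha+3)}$. If $b_*>n^{-1/2}$, then
\[
b_*^{2\alpha+1}=(mn^{3/2}b_*^2)^{-1}\le(m\sqrt n)^{-1},
\]
and the first term of $\psi_2$ dominates it. Otherwise apply Lemma~\ref{lem.kl}(iii) with $b=b_*$ and $\delta=cb_*^\alpha$. The alternative belongs to $\cC$, and its divergence for $m$ paths is $O(c^2)$. Le Cam's two-point argument gives the lower bound $\delta^2b_*\asymp b_*^{2\alpha+1}$.
\end{proof}

\begin{rem}
Theorem~\ref{thm.low} also holds over the bounded Sobolev $s$-ellipsoids of \cite{ms}, for every real $\alpha>0$. For each hypothesis, $\sigma^2-1$ is smooth and compactly supported in $(0,1)$. Its cosine coefficients $\vartheta_i$ therefore satisfy $\sum_ii^{2a}\vartheta_i^2=O(\delta^2K^{2a})$ for each integer $a\ge0$, with $K=1/b_*$ for the last alternative. H\"older's inequality extends this to $a=\alpha$. Our upper bounds are claimed for H\"older classes only.
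\end{rem}

The assumption $m\ge2$ in Theorem~\ref{thm.S} cannot be dropped. The proof uses a reflection coupling (cf.\ \cite{lr}) between the Brownian motion and a random volatility function.

\begin{thm}\label{thm.one}
Let $m=1$ and $0<\alpha<1/2$. There is $c>0$ such that every estimator based on the entire path $(\sigma(t)W_t)_{0\le t\le1}$ satisfies $\sup_{\sigma^2\in\cC}\MISE(\hat\sigma^2)\ge c$. The same bound holds in model \eqref{eq.S} with $m=1$, for every $n$, every $\tau$ and every noise law.
\end{thm}

\begin{proof}
Assume again $\sigma_-<1<\sigma_+$. Let $V=1+B$, where $B$ is a standard Brownian motion independent of $W$. Let $T$ be the first time $t\ge1/3$ with $V_t=W_t$, and put $T=1$ if there is none in $[1/3,1]$. Define
\[
(\tilde V_t,\tilde W_t)=\begin{cases}(V_t,W_t),&t\le T,\\(W_t,V_t),&t>T.\end{cases}
\]
By the strong Markov property, $(\tilde V,\tilde W)$ has the same law as $(V,W)$. The exchange is an involution, and it leaves the product $X=VW$ unchanged.

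Let $\Omega$ be the event that $V$ and $\tilde V$ are both positive with squares in $\cC$. It is invariant under the exchange. Since $V$ is independent of $W$, conditioning on $V$ gives
\[
\sup_{\sigma^2\in\cC}\MISE(\hat\sigma^2)\ge\E\mathbf 1_\Omega\|\hat\sigma^2(X)-V^2\|_2^2
=\E\mathbf 1_\Omega\|\hat\sigma^2(X)-\tilde V^2\|_2^2 .
\]
Averaging the two expressions bounds the left-hand side from below by
\[
c:=\tfrac14\E\mathbf 1_\Omega\|V^2-\tilde V^2\|_2^2 .
\]

To see that $c>0$, let $\|\cdot\|_\alpha$ be the sum of the supremum norm and the $\alpha$-H\"older seminorm. Take $\varepsilon>0$ and a smooth function $v$ with $v(0)=0$ and $v(t)=1+\varepsilon(t-2/3)$ on $[1/3,1]$. For $\alpha<1/2$, Wiener measure gives positive mass to every $\|\cdot\|_\alpha$-ball centred at zero \cite{br}. By the Cameron--Martin theorem the same is true for balls centred at $v$. So the event
\[
\{\|B\|_\alpha<\varepsilon/10,\ \|W-v\|_\alpha<\varepsilon/10\}
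\]
has positive probability. On this event $W-V$ is negative at $1/3$ and positive at $1$. Hence $T<1$ and $V\ne\tilde V$. Moreover, $\|V-1\|_\alpha$ and $\|\tilde V-1\|_\alpha$ are $O(\varepsilon)$, so the event is contained in $\Omega$ if $\varepsilon$ is small.

Finally, the data in \eqref{eq.S} are a function of the path and of independent noise. We apply the bound conditionally on the noise.
\end{proof}

\begin{cor}
For $n\ge n_0$, the minimax $\MISE$ over $\mathcal P$ has order $\psi_1$ in model \eqref{eq.T} for $m\ge1$, and order $\psi_2$ in model \eqref{eq.S} for $m\ge2$. For fixed $m\ge2$ the latter is given by \eqref{eq.fixed}. If $m=m_n\ge2$ and $n\to\infty$, then $\psi_2/\psi_1\to0$ if and only if
\[
m/n^{\alpha/2-1/4}\to\infty\qquad\text{and}\qquad m/n^{2\alpha+3/2}\to0 .
\]
\end{cor}

\begin{proof}
The first statement combines Theorems~\ref{thm.T}--\ref{thm.low}. The second follows by comparing exponents in \eqref{eq.psi2}.

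For the third, the first condition is equivalent to $(mn^{1/4})^{-1}=o((m\sqrt n)^{-\gamma})$, and the second to $n^{-2\alpha}=o((mn^{3/2})^{-2\alpha/(2\alpha+3)})$. The two middle terms of $\psi_2$ are always $o(\psi_1)$. This proves sufficiency. Conversely, both rates have order $(m\sqrt n)^{-\gamma}$ if $m\lesssim n^{\alpha/2-1/4}$, and both have order $n^{-2\alpha}$ if $m\gtrsim n^{2\alpha+3/2}$.
\end{proof}

\begin{appendices}

\section{Convergence Rates of $\hat\sigma^2$}\label{app}

\subsection{Proof for Model \eqref{eq.T}}

\begin{proof}[Proof of Theorem~\ref{thm.T}]
The estimator is a mean of $m$ i.i.d.\ terms, so we consider one coordinate. Put
\[
\xi_i=\int_{t_{i-1}}^{t_i}\sigma\,dW,\qquad e_i=\tau(t_i)\epsilon_i,
\]
both equal to zero for $i\le0$. Then
\[
G_i=\sum_ja_j\xi_{i+j}+\sum_jb_je_{i+j},
\]
where $a_j=\sum_{j'\ge|j|}\omega_{j'}$, $b_j=-b_{-1-j}=\omega_j$ for $j\ge1$, and $b_0=b_{-1}=0$. Here $\omega_j=0$ outside $\{1,\dots,k\}$. The coefficients vanish for $|j|>k+1$ and satisfy
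\[
|a_j|\le1,\qquad|a_j-a_{j-1}|+|b_j|\lesssim k^{-1},\qquad|b_j-b_{j-1}|\lesssim k^{-2}.
\]
Since $a_0=1$ and $b_0=b_{-1}=0$,
\[
\E(Y_i-Y_{i-1})G_i=\E\xi_i^2=\int_{t_{i-1}}^{t_i}\sigma^2 .
\]
By Lemma~\ref{lem.w}, the bias of $\hat\sigma^2(t)$ is $O((D/n)^\alpha)$.

Summation by parts gives
\[
\sum_iw_i(Y_i-Y_{i-1})G_i=\sum_iw_i\xi_iG_i+\sum_ie_i(w_iG_i-w_{i+1}G_{i+1}).
\]
This is a quadratic form in independent variables with $O(Dk)$ nonzero coefficients. After standardizing the variables, the coefficients of the products $\xi\xi$, $\xi e$, $e\xi$ and $ee$ are at most of order
\[
\frac1{Dn},\qquad\frac1{Dk\sqrt n},\qquad\frac1{\sqrt n}\Big(\frac1{D^2}+\frac1{Dk}\Big),\qquad\frac1{D^2k}+\frac1{Dk^2},
\]
respectively. By \eqref{eq.mom} and $k\le\sqrt n$,
\[
m\Var\hat\sigma^2(t)\lesssim\frac kD+\frac n{Dk}+\frac{nk}{D^3}+\frac{n^2}{D^3k}+\frac{n^2}{Dk^3}
\lesssim\frac{n^2}{D^3k}+\frac{n^2}{Dk^3}.
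\]
The definition of $i_0$ gives $n-i_0-D\ge\max\{D,n(1-t)/2\}$. This has two consequences. First, $k\gtrsim\min\{D,\sqrt n\}$, so that
\[
\frac{n^2}{Dk^3}\lesssim\frac{\sqrt n}D+\frac{n^2}{D^3k}.
\]
Second, $\int_0^1k^{-1}dt\lesssim n^{-1/2}+n^{-1}\log n\lesssim n^{-1/2}$. Therefore
\[
\MISE(\hat\sigma^2)\lesssim\Big(\frac Dn\Big)^{2\alpha}+\frac{\sqrt n}{mD}+\frac{n^{3/2}}{mD^3}\lesssim d^{2\alpha}+n^{-2\alpha}\asymp\psi_1.\qedhere
\]
\end{proof}

\subsection{Preliminary Results for Model \eqref{eq.S}}

We first check that $\kappa\asymp h$. Put $\Gamma_a=\sum_{i\ge a}g_i$, so that $\Gamma_1=\Gamma_{R+1}=0$. Then
\[
n\kappa=\sum_{a=1}^R\Gamma_a\Gamma_{a+1}=\sum_{a=1}^R\Gamma_a^2-\frac12\sum_{a=1}^Rg_a^2 .
\]
We have $|\Gamma_a|\lesssim1$ and $\sum_ag_a^2\lesssim1/r$. For $a\le2r$ we have $\Gamma_a=-\lfloor(a-1)/2\rfloor/r$. Hence $n\kappa\asymp r$, and it follows that
\begin{equation}\label{eq.c}
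\kappa\asymp h,\qquad|c_{il}|\lesssim R^{-2},\qquad\sum_{i,l}c_{il}=1 .
\end{equation}
In particular, $q_{j,\lambda}(\sigma)=\sigma^2(s_j)+O(h^{\alpha\wedge1})\asymp1$.

Let $\cF_j$ be generated by $(W_s)_{s\le s_j}$ and $(\epsilon_i)_{i\le jM}$. Let $\bar\sigma_j$ be the mean of $\sigma(t_i)$ over block $j-1$, and write
\[
U_j=\bar\sigma_jW_{s_j}+\zeta_j .
\]
The vector $\zeta_j$ is the mean of $\sigma(t_i)(W_{t_i}-W_{s_j})+\tau(t_i)\epsilon_i$ over block $j-1$. It is $\cF_j$-measurable and independent of $\cF_{j-1}$. Its coordinates are i.i.d.\ and centred, with variance $O(h+1/M)=O(h)$. By \eqref{eq.mom},
\begin{equation}\label{eq.zeta}
\E|\zeta_j|^2\lesssim mh,\qquad\Var|\zeta_j|^2\lesssim mh^2 .
\end{equation}
Since $P_jU_j=0$, we have the pathwise bound
\begin{equation}\label{eq.PW}
|P_jW_{s_j}|\le|\zeta_j|/\sigma_- .
\end{equation}
Thus the projection reduces $W_{s_j}$ to the size of an increment over one block. This is what keeps the roughness of $\sigma$ from spoiling $Q_{j,\lambda}$.

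\begin{lem}\label{lem.Q}
Let $m\ge2$ and $1\le j<J$. Then
\[
Q_{j,\lambda}=q_{j,\lambda}(\sigma)+\rho_{j,\lambda}+\eta_{j,\lambda},
\]
where $\eta_{j,\lambda}$ is $\cF_{j+1}$-measurable, $\E(\eta_{j,\lambda}\mid\cF_j)=0$, and
\[
\E(\rho_{j,\lambda}^2\mid\cF_{j-1})\lesssim n^{-2\alpha},\qquad
\E(\eta_{j,\lambda}^2\mid\cF_{j-1})\lesssim1/m .
\]
\end{lem}

\begin{proof}
Write the two sums in \eqref{eq.Q} as $\mu W_{s_j}+Z$ and $\mu'W_{s_j}+Z'$, where
\[
\mu=\sum_ig_i\sigma(s_j+\lambda i/n),\qquad\mu'=\sum_lg_l'\sigma(s_j+\lambda l/n).
\]
The weights annihilate polynomials of degree at most $p$, so $|\mu|+|\mu'|\lesssim h^\alpha$.

The pairs of coordinates $(Z^\nu,Z'^\nu)$, $1\le\nu\le m$, are i.i.d., centred and independent of $\cF_j$. Their variances are $O(h)$, and their fourth moments are $O(h^2)$ by \eqref{eq.mom}. As $g$ and $g'$ have disjoint supports, the noise does not contribute to their covariance:
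\[
\E Z^\nu Z'^\nu=\lambda\kappa\,q_{j,\lambda}(\sigma).
\]
Now expand
\[
(m-1)\lambda\kappa\,Q_{j,\lambda}=\mu\mu'|P_jW_{s_j}|^2+\langle P_jW_{s_j},\mu Z'+\mu'Z\rangle+Z^\top P_jZ' .
\]
The first term defines $(m-1)\lambda\kappa\,\rho_{j,\lambda}$. By \eqref{eq.PW},
\[
|\rho_{j,\lambda}|\lesssim h^{2\alpha}|\zeta_j|^2/(mh),
\]
and \eqref{eq.zeta} gives the bound for $\rho_{j,\lambda}$.

Given $\cF_j$, the second term has mean zero and variance $O(h|\zeta_j|^2)$. The third has mean $\Tr(P_j)\lambda\kappa\,q_{j,\lambda}(\sigma)$, with $\Tr P_j=m-1$. Its variance is $O(h^2\|P_j\|_F^2)=O(mh^2)$, because $Z^\nu Z'^{\nu'}$ is correlated only with itself and with $Z^{\nu'}Z'^\nu$. Divide the variances by $((m-1)\lambda\kappa)^2\asymp m^2h^2$ and use \eqref{eq.zeta} again.
\end{proof}

Next we show that $u_j$ is usually well aligned with $W_{s_j}$. Define the $\cF_j$-measurable event
\[
\Omega_j=\big\{|W_{s_j}|^2\ge mh\sqrt j,\ \ |\zeta_j|\le\sigma_-|W_{s_j}|/4\big\}.
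\]

\begin{lem}\label{lem.good}
Let $m\ge2$. On $\Omega_j$ we have $\langle W_{s_j},u_j\rangle\asymp|U_j|\asymp|W_{s_j}|$. There is a constant $j_0$ such that $\Prob(\Omega_j^c)\lesssim1/(m\sqrt j)$ for all $j\ge j_0$.
\end{lem}

\begin{proof}
On $\Omega_j$, the bound $|U_j|\asymp|W_{s_j}|$ follows from the triangle inequality. Moreover,
\[
\bar\sigma_j|W_{s_j}|\ge\bar\sigma_j\langle W_{s_j},u_j\rangle\ge|U_j|-|\zeta_j|\ge\bar\sigma_j|W_{s_j}|/2 .
\]
The variable $|W_{s_j}|^2/(jh)$ has a $\chi_m^2$ distribution. For $j\ge4e^2$, Chernoff's bound and $m\ge2$ give
\[
\Prob\big(\chi_m^2<m/\sqrt j\big)\le\big(e/\sqrt j\big)^{m/2}\le\frac e{\sqrt j}\,2^{1-m/2}\lesssim\frac1{m\sqrt j}.
\]
If the first condition in $\Omega_j$ holds and the second fails, then $|\zeta_j|^2\ge\sigma_-^2mh\sqrt j/16$. For $j$ above a constant, this threshold exceeds $2\E|\zeta_j|^2$. By Chebyshev's inequality and \eqref{eq.zeta}, the probability is then $O(1/(mj))$.
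\end{proof}

\subsection{Proof for Model \eqref{eq.S}}

\begin{proof}[Proof of Theorem~\ref{thm.S}]
The minimum in \eqref{eq.psi2} equals its first entry in case (a), and its second entry in cases (b) and (c).

\medskip\noindent
(a) Regard $q_{j,\lambda}(\sigma)$ as a function of a real variable $\lambda\in[0,p+1]$. Its value at zero is $\sigma^2(s_j)$. By \eqref{eq.c} and the product rule, its $p$-th derivative has $(\alpha-p)$-H\"older constant $O(h^\alpha)$. So its difference of order $p+1$ is $O(h^\alpha)$, that is,
\[
\sum_{\lambda=1}^{p+1}(-1)^{\lambda+1}\binom{p+1}\lambda q_{j,\lambda}(\sigma)=\sigma^2(s_j)+O(h^\alpha).
\]
For each $\lambda$, the $\eta_{j,\lambda}$ are martingale differences in $j$. Lemmas~\ref{lem.w} and~\ref{lem.Q} give, uniformly in $t$,
\[
\E\big(\hat\sigma^2(t)-\sigma^2(t)\big)^2\lesssim(Dh)^{2\alpha}+n^{-2\alpha}+\frac1{mD}\lesssim(m\sqrt n)^{-\gamma}+n^{-\alpha}.
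\]
Since $m\le n^\alpha$ in this case, the first term dominates.

\medskip\noindent
(b) Fix $t\ge s_{j_0}$ and its index $j$, so that $s_j\le t\le s_j+3h$. Condition on $\cF_j$, which fixes $u_j$, $N$ and $D$, and work on $\Omega_j$. Put $a=\langle W_{s_j},u_j\rangle>0$. For $i>jM$,
\[
\langle Y_i,u_j\rangle=a\sigma(t_i)+\sigma(t_i)\langle W_{t_i}-W_{s_j},u_j\rangle+\tau(t_i)\langle\epsilon_i,u_j\rangle .
\]
Conditionally, the middle term is $\sigma(t_i)$ times a scalar Brownian motion started at time $s_j$. The last terms are independent and centred, with variance at most $\tau_+^2$. Only indices $i>jM$ enter $\hat f$.

Let $e=\hat f/a-\sigma$. For $x\in[0,1]$ with $s_j\le x\le s_j+(N+2)h$, Lemma~\ref{lem.w} gives
\begin{equation}\label{eq.shape}
\E\big(e(x)^2\mid\cF_j\big)\lesssim\Big(\frac Dn\Big)^{2\alpha}+\frac{Nh+D^{-1}}{a^2}.
\end{equation}
The same bound therefore holds for the conditional mean of
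\[
\Delta^2=e(t)^2+\frac1{NR}\sum_{j'=j+1}^{j+N}\sum_{i=1}^Re(s_{j'}+i/n)^2 .
\]
Let $\bar Q$ and $\bar q$ be the means of $Q_{j',1}$ and $q_{j',1}$ over $j<j'\le j+N$. By Lemma~\ref{lem.Q},
\begin{equation}\label{eq.level}
\E\big((\bar Q-\bar q(\sigma))^2\mid\cF_j\big)\lesssim\frac1{mN}+n^{-2\alpha}.
\end{equation}
By \eqref{eq.c} and the Cauchy--Schwarz inequality,
\[
|\bar q(\hat f/a)-\bar q(\sigma)|\lesssim\Delta+\Delta^2 .
\]
Since $\bar q$ is quadratic, the estimator \eqref{eq.estb} before truncation equals
\[
(\hat f(t)/a)^2\,\bar Q\big/\bar q(\hat f/a).
\]
The map $(x,y,z)\mapsto x^2y/z$ is Lipschitz near $(\sigma(t),\bar q(\sigma),\bar q(\sigma))$, uniformly because $\bar q(\sigma)\asymp1$. Hence
\[
|\hat\sigma^2(t)-\sigma^2(t)|\lesssim\Delta+|\bar Q-\bar q(\sigma)|
\]
whenever the right-hand side is below a small constant. Otherwise the same inequality holds by truncation. So the conditional squared error is bounded by a multiple of the sum of \eqref{eq.shape} and \eqref{eq.level}.

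We now insert $N$ and $D$. Write $A=|W_{s_j}|$. By Lemma~\ref{lem.good},
\begin{align*}
\frac{Nh}{a^2}+\frac1{mN}&\lesssim\frac{n^{-1/4}m^{-1/2}}A+\frac h{A^2}+\frac1{m(J-1-j)},\\
\Big(\frac Dn\Big)^{2\alpha}+\frac1{Da^2}&\lesssim(nA^2)^{-\gamma}+\frac h{A^2}+n^{-2\alpha}.
\end{align*}
On $\Omega_j$ we have $h/A^2\le1/(m\sqrt j)$. For fixed $0<\vartheta<1$ and all $m\ge2$,
\[
\E A^{-2\vartheta}=(2s_j)^{-\vartheta}\,\frac{\Gamma(m/2-\vartheta)}{\Gamma(m/2)}\lesssim(ms_j)^{-\vartheta}.
\]
We use this with $\vartheta=1/2$ and $\vartheta=\gamma$. On $\Omega_j^c$ the error is bounded, and Lemma~\ref{lem.good} controls the probability. Altogether,
\begin{equation}\label{eq.point}
\E\big(\hat\sigma^2(t)-\sigma^2(t)\big)^2\lesssim\frac1{m\sqrt j}+\frac1{m(J-1-j)}+(mns_j)^{-\gamma}+n^{-2\alpha}.
\end{equation}
Each $j$ serves an interval of length at most $3h$, and $J\asymp\sqrt n$. Since $\gamma<1$, summation over $j$ yields
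\[
\int_{s_{j_0}}^1\E(\hat\sigma^2-\sigma^2)^2\lesssim\frac1{mn^{1/4}}+\frac{\log n}{m\sqrt n}+(mn)^{-\gamma}+n^{-2\alpha}\lesssim\psi_2 .
\]

\medskip\noindent
(c) Let $t<s_{j_0}$, so that $b\le x\le j_0h$. We first check that Lemma~\ref{lem.w} applies. The points $t_i$ of the window lie in $[x/2,x]$. If $t\ge b$, the left end of the window is within $(D+1)/n$ of $t$. If $t<b$, then $x=b$ and $D=\lfloor nb/2\rfloor$. Indeed, $d(b)\ge b$ when $b\le b_*$, while $nb/2=D_0$ when $b>b_*$. The left end is then within $b\le3D/n$ of $t$.

Write $\bar\sigma=\bar\sigma_{j_0+1}$. For $i\le j_0M$,
\[
\E\langle Y_i,U_{j_0+1}\rangle=m\,t_i\,\sigma(t_i)\,\bar\sigma .
\]
Hence $\E S(t)=\bar\sigma\sigma(t)+O((D/n)^\alpha)$, and $(D/n)^{2\alpha}\lesssim d(x)^{2\alpha}+n^{-2\alpha}$.

A coordinate of $\sum_iw_iY_i/t_i$ has variance $O(1/x+1/(Dx^2))$. A coordinate of $U_{j_0+1}$ has variance $O(h)$. The paths are independent, so \eqref{eq.mom} and the Cauchy--Schwarz inequality give
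\[
\Var S(t)\lesssim\frac h{mx}+\frac h{mDx^2}.
\]
If $b\ge b_*$, then $d(x)\le d(b_*)=b_*\le b$, and so $D\gtrsim nd(x)$. If $b<b_*$, then $b=h\le x$ and $D\gtrsim\min\{nd(x),\sqrt n\}$. In both cases,
\[
\frac h{mDx^2}\lesssim d(x)^{2\alpha}+\frac h{mx}.
\]
By \eqref{eq.point} and $x\lesssim h$,
\[
\E(\tilde\sigma-\bar\sigma)^2\lesssim\frac1m+(m\sqrt n)^{-\gamma}+n^{-2\alpha}\lesssim\frac h{mx}+d(x)^{2\alpha}+n^{-2\alpha}.
\]
Since $\tilde\sigma\ge\sigma_-$, we have $|S(t)/\tilde\sigma-\sigma(t)|\lesssim|S(t)-\bar\sigma\sigma(t)|+|\tilde\sigma-\bar\sigma|$. Therefore
\[
\E\big(\hat\sigma^2(t)-\sigma^2(t)\big)^2\lesssim(mn^{3/2}x^2)^{-\gamma}+\frac h{mx}+n^{-2\alpha}.
\]

It remains to integrate over $0\le t<s_{j_0}$, with $x=\max\{t,b\}$. The second term contributes $O(m^{-1}h\log n)$, which is at most of order $1/(mn^{1/4})$. For the first term there are two cases.
\begin{itemize}
\item If $2\gamma\le1$ or $b=h$, its integral is at most of order
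\[
h(m\sqrt n)^{-\gamma}\log n\lesssim(mn)^{-\gamma}.
\]
\item If $2\gamma>1$ and $b<h$, then $b\ge b_*$, and its integral is at most of order
\[
(mn^{3/2})^{-\gamma}b_*^{1-2\gamma}=b_*^{2\alpha+1}=(mn^{3/2})^{-\frac{2\alpha+1}{2\alpha+3}}.
\]
\end{itemize}
All contributions are $O(\psi_2)$.
\end{proof}

\end{appendices}

\end{document}
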